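# Sharp Approximation Bounds in the ρ-Distance for Perturbed Projection Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perturbed projection algorithms replace a convex set by a simpler set with nearly the same projection operator. We determine how simple that set can be. Fix $n\ge2$, let $\varepsilon>0$ be small, and let $r>\varepsilon$. To reproduce within $\varepsilon$ the projection onto a closed convex subset of the unit ball of $\mathbb R^n$, at all points within distance $r$ of the set, a polyhedron needs in the worst case a number of inequalities of exact order $\varepsilon^{-(n-1)/2}+r^{n/2}(1+r)^{-1}\varepsilon^{-(n-1)}$. For $n\ge3$ and $\rho\ge2$, the metric entropy of these sets in the $\rho$-distance has exact order $\rho^{(n-2)/2}\varepsilon^{-(n-1)}$. All constants depend only on $n$.

## 1. Introduction

Given nonempty closed convex sets $C\subset\mathbb R^n$, $Q\subset\mathbb R^m$ and a matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for

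$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [2] solves it by means of the projections $P_C$ and $P_Q$. Zhao and Yang [3] replaced $C,Q$ by simpler sets $C_k,Q_k$, and Dang, Gao and Han [4] added inertia:

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=(1-\alpha_k)y^k+\alpha_kP_{C_k}\big(y^k-\gamma A^T(I-P_{Q_k})Ay^k\big). \tag{1.2}$$

Their convergence theorem uses the $\rho$-distance $d_\rho(C,D)=\sup_{\|x\|\le\rho}\|P_Cx-P_Dx\|$ and assumes

$$\sum_k\alpha_k\big(d_\rho(C_k,C)+d_\rho(Q_k,Q)\big)<\infty\quad\text{for all }\rho>0. \tag{1.3}$$

The method is useful when simple supersets that are close in this distance exist. This suggests a question: how complicated must a set be for its projection operator to be within $\varepsilon$ of a given one?

For the Hausdorff distance, the answer is classical. Dudley [5] showed that $O(\eta^{-(n-1)/2})$ halfspaces approximate a convex subset of the unit ball from outside within $\eta$, and the ball requires this many. Bronshtein [6] showed that the metric entropy has the same order. Refinements take into account the modulus of convexity [7] or the surface area [8], and convergence of projections onto approximating polygons is studied in [9].

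Hausdorff bounds pass to projections through a square-root estimate [10, 11]: if $C\subset D$ have Hausdorff distance at most $\eta$, then

$$\|P_Cx-P_Dx\|^2\le\eta\operatorname{dist}(x,C). \tag{1.4}$$

Thus $O(r^{(n-1)/2}\varepsilon^{-(n-1)})$ inequalities give accuracy $\varepsilon$ within distance $r$ of $C$. We know of no better general bound.

In this paper we prove that, for small $\varepsilon$ and all $r>\varepsilon$, the exact worst-case order for subsets of the unit ball is

$$\varepsilon^{-(n-1)/2}+\frac{r^{n/2}}{1+r}\,\varepsilon^{-(n-1)}. \tag{1.5}$$

The second term is the earlier bound multiplied by $\sqrt r/(1+r)$, so there is a gain both near the set and far from it. For $n\ge3$, the ball does not attain this order uniformly in $r$. For $n\ge3$ and $\rho\ge2$, we also find the exact order of the metric entropy in $d_\rho$, which limits every family of approximating sets, polyhedral or not.

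Our main tool is a covering by ellipsoids. It follows the Macbeath-region approach to polytope approximation [8, 12], including the idea in [8] of balancing primal against dual volume. We obtain the ellipsoids from a logarithmic Laplace transform, as in Klartag [13] and Bubeck and Eldan [14]. The new point is that a large projection error forces a long, nearly flat segment or a wide range of normals. Such places need fewer ellipsoids than the whole boundary.

Section 2 contains the preliminaries. Section 3 constructs the supersets and proves (1.5). Section 4 treats the entropy and condition (1.3).

## 2. Preliminaries

Throughout, $n\ge2$, $B$ is the closed unit ball of $\mathbb R^n$, and $\mathcal K^n$ is the family of its nonempty closed convex subsets. The constants in $O(\cdot)$, $\lesssim$ and $\asymp$ depend only on $n$. We always assume $0<\varepsilon\le\varepsilon_0$, where $\varepsilon_0=\varepsilon_0(n)$ is sufficiently small.

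**Definition 2.1.** For nonempty closed convex sets $C,D$, put

$$\Delta_r(C,D)=\sup\{\|P_Cx-P_Dx\|:\operatorname{dist}(x,C)\le r\}.$$

Let $M(C;\varepsilon,r)$ be the least number of halfspaces whose intersection $D$ satisfies $\Delta_r(C,D)\le\varepsilon$. We do not require $D\supset C$.

For $C\in\mathcal K^n$ and $\rho\ge2$, we have

$$\Delta_{\rho-1}(C,D)\le d_\rho(C,D)\le\Delta_{\rho+1}(C,D). \tag{2.1}$$

**Definition 2.2.** For $C\in\mathcal K^n$ with support function $h_C$, put

$$g_y(u)=\langle y,u\rangle-h_C(u),\qquad f(y)=f_C(y)=\max_{\|u\|=1}g_y(u).$$

The supporting halfspace with normal $u$ is $\{y:g_y(u)\le0\}$.

The signed distance $f$ is convex, and its positive part is $f_+(y)=\operatorname{dist}(y,C)=\max_{u\in B}g_y(u)$. The difference $|f_C-f_{C'}|$ is bounded by the Hausdorff distance between $C$ and $C'$. We also use the identity

$$\|p-q\|^2=\langle x-p,q-p\rangle+\langle x-q,p-q\rangle. \tag{2.2}$$

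**Lemma 2.3** (Borell [15]). *There is an absolute constant $c_0$ such that $(\mathbb EX^4)^{1/2}\le c_0\mathbb EX^2$ whenever $X$ is a linear functional of a centered log-concave random vector.*

**Lemma 2.4** (Bronshtein [6]). *For $0<\eta\le1$, the family $\mathcal K^n$ can be divided into $\exp O(\eta^{-(n-1)/2})$ classes of Hausdorff diameter at most $\eta$.*

A *normal pair* of a convex set consists of a point of the set and an outer unit normal at that point.

**Lemma 2.5.** *Let $\Delta_r(C,D)\le\varepsilon<r$. Then the Hausdorff distance between $C$ and $D$ is at most $\varepsilon$. If $r>2\varepsilon$, then for every normal pair $(p,u)$ of either set, the other set has a normal pair $(q,v)$ with*

$$\|p-q\|\le\varepsilon,\qquad\|u-v\|\le\delta:=4\varepsilon/r.$$

*Proof.* Testing at points of $C$ gives $C\subset D+\varepsilon B$. If $D\not\subset C+\varepsilon B$, convexity then gives $x\in D$ with $\varepsilon<\operatorname{dist}(x,C)\le r$, which contradicts the hypothesis.

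For the second assertion, the point $x=p+(r/2)u$ lies within distance $r$ of $C$. Its projection $q$ onto the other set therefore satisfies $\|p-q\|\le\varepsilon$. The vector $z=2(x-q)/r$ is normal at $q$, and $\|z-u\|\le2\varepsilon/r<1$. Take $v=z/\|z\|$. □

## 3. The Polyhedral Supersets and the Sharp Bound on the Number of Inequalities

For $C\in\mathcal K^n$, define a shell around its boundary and two parts of that shell:

$$\begin{aligned}
S(\eta)&=\{y:|f(y)|\le\eta\},\\
F(\eta,L)&=\{y\in S(\eta):f(y\pm\xi)\le\eta\text{ for some }\xi\text{ with }\|\xi\|=L\},\\
G(\eta,L)&=\{y\in S(\eta):g_y(u),g_y(v)\ge0\text{ for some unit }u,v\text{ with }\sin\angle(u,v)\ge L\}.
\end{aligned}$$

**Lemma 3.1.** *Let $0<\eta\le1$ and $L>0$. Suppose that either*

1. *$Y\subset S(\eta)$ and $N=\eta^{-(n-1)/2}$, or*
2. *$Y\subset F(\eta,L)\cup G(\eta,L)$ and $N=\eta^{-(n-2)/2}/L$.*

*Then there are $O(N)$ points $y_i\in Y$ and ellipsoids $E_i$ centered at the origin such that*

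$$Y\subset\bigcup_i(y_i+E_i),\qquad|f-f(y_i)|\le\frac\eta{100}\quad\text{on }y_i+4E_i. \tag{3.1}$$

*If also $f\ge\eta/32$ on $Y$, there are $O(N)$ supporting halfspaces of $C$ whose intersection misses $Y$.*

*Proof.* For $y\in\mathbb R^n$, the function $V=(f_+(y)-g_y)/\eta$ is convex on $B$ and has minimum $0$. Let $\mathbb E_y$ denote expectation for the probability density on $B$ proportional to $e^{-V}$. Put

$$b=b(y)=\mathbb E_yu,\qquad H(y)=\eta^{-1}\mathbb E_y(u-b)(u-b)^T,\qquad\|\xi\|_y^2=\eta^{-1}\langle H(y)\xi,\xi\rangle.$$

The matrix $H(y)$ is positive definite and equals the derivative of $b$.

*We first show that $f$ varies little in the local norm.* Let $y\in S(\eta)$, so that $V(0)\le1$. For $z\in B$ and $\varphi\ge0$, restriction to $(B+z)/2$ and convexity of $V$ give

$$\int_B\varphi e^{-V}\ge2^{-n}e^{-V(z)/2}\int_B\varphi\Big(\frac{u+z}2\Big)e^{-V(u)/2}\,du. \tag{3.2}$$

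Taking $\varphi=1$ and $V(z)=0$ yields

$$\mathbb E_ye^{V/2}\le2^n. \tag{3.3}$$

Taking $\varphi=\langle\xi,\cdot-b\rangle^2$ and using $e^{-V/2}\ge e^{-V}$ yields $|\langle\xi,z-b\rangle|\lesssim\eta\|\xi\|_y$ whenever $V(z)\le2$. This applies to $z=0$ and, by convexity, to $z=u/(1+V(u))$. Subtracting, we obtain a constant $c_1=c_1(n)$ such that

$$|\langle\xi,u\rangle|\le c_1\eta\|\xi\|_y(1+V(u))\qquad(u\in B). \tag{3.4}$$

Suppose $\omega:=c_1\|\xi\|_y\le1/200$. Since $f_+(y)\le f(y)+\eta$, every unit vector $u$ satisfies

$$g_{y\pm\xi}(u)\le(1-\omega)g_y(u)+\omega f(y)+2\omega\eta\le f(y)+\eta/100.$$

Together with $f(y+\xi)+f(y-\xi)\ge2f(y)$, this gives

$$|f(y+\xi)-f(y)|\le\eta/100. \tag{3.5}$$

*We next estimate the eigenvalues $\kappa_1\ge\dots\ge\kappa_n$ of $H(y)$.* If $u$ is a unit vector with $g_y(u)\ge-\eta$, then $V(u)\le2$, and (3.4) gives $H(y)\succeq c\eta^{-1}uu^T$ with $c=c(n)>0$. Such a vector exists for every $y\in S(\eta)$, so $\kappa_1\gtrsim1/\eta$.

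For $y\in G(\eta,L)$, we get $H(y)\succeq c(2\eta)^{-1}(uu^T+vv^T)$. The two nonzero eigenvalues of $uu^T+vv^T$ have product $\sin^2\angle(u,v)$. Hence $\kappa_1\kappa_2\gtrsim L^2/\eta^2$.

For $y\in F(\eta,L)$ with associated vector $\xi$, we have

$$\pm\langle\xi,u\rangle=g_{y\pm\xi}(u)-g_y(u)\le\eta(1+V(u))\qquad(u\in B).$$

By (3.3), $\mathbb E_y\langle\xi,u\rangle^2\lesssim\eta^2$, so $\kappa_n\lesssim\eta/L^2$. Since $\sqrt\kappa/(1+\kappa)\le\min\{\kappa^{1/2},\kappa^{-1/2}\}$, we conclude that

$$\frac{\sqrt{\det H(y)}}{\det(I+H(y))}\lesssim\begin{cases}\sqrt\eta,&y\in S(\eta),\\ \eta/L,&y\in F(\eta,L)\cup G(\eta,L).\end{cases} \tag{3.6}$$

*We now compare the norms at nearby points*, by the standard self-concordance argument (see [14]). At any point $y$, the derivative of $\mathbb E_y\langle\xi,u-b\rangle^2$ in a direction $\chi$ is $\eta^{-1}\mathbb E_y[\langle\xi,u-b\rangle^2\langle\chi,u-b\rangle]$. The Cauchy–Schwarz inequality and Lemma 2.3 give

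$$\Big|\frac d{d\tau}\log\|\xi\|_{y+\tau\chi}^2\Big|\le c_0\|\chi\|_{y+\tau\chi}. \tag{3.7}$$

With $\xi=\chi$, this says that $1/\|\chi\|_{y+\tau\chi}$ is $(c_0/2)$-Lipschitz in $\tau$. If $\|\chi\|_y\le1/c_0$, the right side of (3.7) is therefore at most $2$ on $[0,1]$. The norms at $y$ and $y+\chi$ then differ by a factor of at most $3$.

*Finally, we count.* Put $E_y=\{\xi:\|\xi\|_y\le\min(1/c_0,1/(800c_1))\}$. Consider pairwise disjoint sets $Z_i=y_i+E_{y_i}/10$ with $y_i\in Y$. By (3.5), they lie in $3B$. The map $\Phi(y)=y+b(y)$ has positive definite derivative $I+H$, so it is injective, and it maps the sets $Z_i$ into $4B$. The comparison of norms and (3.6) give

$$\operatorname{vol}\Phi(Z_i)\gtrsim\det(I+H(y_i))\frac{\eta^{n/2}}{\sqrt{\det H(y_i)}}\gtrsim\frac1N.$$

Such a family therefore has $O(N)$ members. Choose a maximal one. For $y\in Y$, the set $y+E_y/10$ meets some $Z_i$. The norms at $y$ and $y_i$ then differ by a factor of at most $9$, so $y\in y_i+E_{y_i}$. Together with (3.5), this proves (3.1) for $E_i=E_{y_i}$.

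For the last assertion, choose a unit vector $u_i$ with $g_{y_i}(u_i)=f(y_i)$. For $\xi\in E_i$,

$$g_{y_i+\xi}(u_i)\ge2f(y_i)-f(y_i-\xi)\ge\eta/32-\eta/100>0.$$

Thus the supporting halfspace with normal $u_i$ misses $y_i+E_i$. □

Given $\varepsilon$ and $r$, write

$$\eta_j=2^j\frac{\varepsilon^2}{2r},\qquad L_j=2^{-j/4}\frac\varepsilon3,\qquad F_j(C)=F(\eta_j,L_j),\qquad j\ge0. \tag{3.8}$$

The next lemma connects these sets with projection errors.

**Lemma 3.2.** *Let $\operatorname{dist}(x,C)\le r$ and $p=P_Cx$. Suppose that $\|q-p\|\ge\varepsilon$ and $\langle x-p,q-p\rangle\ge\varepsilon^2/2$, and put $q_\tau=p+\tau(q-p)$. Then $f(q_\tau)\ge\tau\eta_0$ on $[0,1]$. Moreover, for some $j\ge0$ and $\tau\in[1/2,1)$,*

$$q_\tau,\ q_{\tau/2}\in F_j(C),\qquad f(q_\tau)>\eta_j/32,\qquad f(q_{\tau/2})\le f(q_\tau)/2.$$

*Proof.* The function $\phi(\tau)=f(q_\tau)$ is convex, and $\phi(0)=0$. Testing with the normal $(x-p)/\|x-p\|$ gives $\phi(\tau)\ge\tau\eta_0$. Hence $\phi$ is increasing and $\phi(\tau/2)\le\phi(\tau)/2$.

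Let $\tau$ maximize $(1-\tau)^4\phi(\tau)$ on $[1/2,1]$. Comparison with $1/2$ and $(1+\tau)/2$ gives

$$(1-\tau)^4\phi(\tau)\ge\eta_0/32,\qquad\phi\big((1+\tau)/2\big)\le16\phi(\tau).$$

Choose $j\ge0$ with $16\phi(\tau)\le\eta_j<32\phi(\tau)$. Then $(1-\tau)^4\ge2^{-j-1}$, so $L_j\le(1-\tau)\|q-p\|/2$. Let $\xi$ have length $L_j$ and direction $q-p$. The points $q_\tau\pm\xi$ and $q_{\tau/2}\pm\xi$ lie in the segment $[p,q_{(1+\tau)/2}]$, on which $0\le f\le\eta_j$. □

We can now describe the supersets.

**Construction 3.3.** Given $C\in\mathcal K^n$ and $r>\varepsilon$, let $D$ be the intersection of the following supporting halfspaces.

(a) Take those given by Lemma 3.1 for $\eta=\varepsilon$ and $Y=\{f=\varepsilon/32\}$.

(b) If $n\ge3$, take for each $j$ with $\eta_j\le1$ those given by Lemma 3.1 for $\eta=\eta_j$ and

$$Y_j=\{f\ge\eta_j/32\}\cap\begin{cases}F_j(C),&r\ge1,\\ G(\eta_j,\varepsilon/(2r)),&r<1.\end{cases}$$

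(c) If $n=2$ and $r<1$, take $O(r/\varepsilon)$ normals dividing the unit circle into arcs shorter than $\varepsilon/(2r)$. If $n=2$ and $r\ge1$, take the normals $z-P_Cz$ at $O(1/\varepsilon)$ points $z$ dividing $\partial(C+B)$ into arcs shorter than $\varepsilon/2$.

**Theorem 3.4.** *For $C\in\mathcal K^n$ and $r>\varepsilon$, the polytope $D\supset C$ of Construction 3.3 satisfies $\Delta_r(C,D)\le\varepsilon$. Its number of inequalities is at most a constant, depending only on $n$, times (1.5).*

*Proof.* Part (a) uses $O(\varepsilon^{-(n-1)/2})$ halfspaces. For $n\ge3$, part (b) is counted by the geometric series

$$\sum_{j\ge0}\frac{\eta_j^{1-n/2}}{L_j}\lesssim r^{n/2-1}\varepsilon^{1-n},\qquad\sum_{j\ge0}\frac{2r}\varepsilon\,\eta_j^{1-n/2}\lesssim r^{n/2}\varepsilon^{1-n}. \tag{3.9}$$

Part (c) has the required size by definition.

By (a) and convexity, $f<\varepsilon/32$ on $D$. Suppose that $\operatorname{dist}(x,C)\le r$ and that $p=P_Cx$ and $q=P_Dx$ satisfy $\|p-q\|>\varepsilon$. Then $x\notin D$, so

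$$x=p+tu=q+sv$$

with unit vectors $u,v$ and $0<s\le t\le r$. Since $C\subset D$, we have $g_q(v)\ge0$, and (2.2) gives $\langle x-p,q-p\rangle>\varepsilon^2$. Thus $g_q(u)\ge\eta_0$, and Lemma 3.2 applies to the segment $[p,q]\subset D$.

Let $r\ge1$. If $n\ge3$, the lemma gives $q_\tau\in F_j(C)$ with $\eta_j<32f(q_\tau)<\varepsilon$. Then $q_\tau\in Y_j\cap D$, which is impossible.

If $n=2$, let $\nu_\tau$ be the unit vector in the direction $q_\tau-P_Cq_\tau$, for $0<\tau\le1$. The continuous path $P_Cq_\tau+\nu_\tau$ lies in $\partial(C+B)$. As $P_C$ is nonexpansive, its diameter is at least $\|p-P_Cq\|>\varepsilon/2$, so it contains a division point. The corresponding halfspace excludes $q_\tau$, again a contradiction.

Now let $r<1$. The vector $q-p=tu-sv$ satisfies

$$0\le\langle q-p,v\rangle\le t-s\le\operatorname{dist}(q,C)<\varepsilon/32.$$

Its component orthogonal to $v$ therefore has length $t\sin\angle(u,v)\ge\varepsilon/2$. If $n\ge3$, choose $j\ge0$ with $\eta_j/2<f(q)\le\eta_j$. Then $q\in Y_j$. If $n=2$, some chosen normal $\nu$ is a positive combination of $u$ and $v$, and superadditivity of $g_q$ gives $g_q(\nu)>0$. Both conclusions contradict $q\in D$. □

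Before proving sharpness, we treat the ball.

**Proposition 3.5.** *For $r>\varepsilon$,*

$$M(B;\varepsilon,r)\asymp\varepsilon^{-(n-1)/2}+\Big(\frac r{(1+r)\varepsilon}\Big)^{n-1}.$$

*Proof.* Let $D$ be a polyhedron with $\Delta_r(B,D)\le\varepsilon$, and let $p$ be a unit vector. Lemma 2.5 gives $(1-\varepsilon)B\subset D$ and $(1+2\varepsilon)p\notin D$. Hence the unit normal of some inequality is within $\sqrt{6\varepsilon}$ of $p$. A $\sigma$-net of the sphere has $\gtrsim\sigma^{1-n}$ points, which gives the first term.

The second term is bounded when $r\le2\varepsilon$. Otherwise, apply Lemma 2.5 to $(p,p)$ to obtain $q\in\partial D$. Apply it again to $(q,\nu)$, where $\nu$ is the unit normal of an inequality active at $q$. This gives $\|\nu-p\|\le2\varepsilon+4\varepsilon/r$, and the second term follows.

Conversely, take the supporting halfspaces whose normals form a minimal $\sigma$-net, where $\sigma=\frac14\min\{\sqrt\varepsilon,\varepsilon(1+r)/r\}$. Then $B\subset D\subset(1+\sigma^2)B$, so the error on $D$ is at most $\sigma^2$. For $x\notin D$ with $\operatorname{dist}(x,B)\le r$, write $x=q+sv$, where $(q,v)$ is a normal pair of $D$ and $s\le r$. Since $\langle q,v\rangle\ge1$, we have $\|q-v\|\le2\sigma$ and $P_Bx=P_B(x/(1+s))$. Therefore

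$$\|P_Bx-q\|\le\Big\|\frac x{1+s}-q\Big\|+\sigma^2\le\frac{2\sigma r}{1+r}+\sigma^2\le\varepsilon.\qquad\square$$

The extremal sets are obtained by modifying the ball along many small spheres. For $0<\beta\le1/100$, let $\mathcal A$ be a maximal $10\beta$-separated set of unit vectors, and put

$$\Gamma_a=\{u:\|u\|=1,\ \angle(u,a)=\beta\},\qquad\Gamma=\bigcup_{a\in\mathcal A}\Gamma_a.$$

Since $|\mathcal A|\asymp\beta^{1-n}$, the $(n-2)$-dimensional measure of $\Gamma$ has order $1/\beta$. A ball of radius $\sigma\le20\beta$ meets $O(1)$ of the spheres $\Gamma_a$, each in measure $O(\sigma^{n-2})$. Hence

$$\text{covering }\Gamma\text{ requires}\gtrsim\beta^{-1}\sigma^{2-n}\text{ balls of radius }\sigma\le20\beta. \tag{3.10}$$

With $\hat a=a/\cos\beta$, define a ball with cones attached and a ball with caps removed:

$$C^+=\operatorname{conv}(B\cup\{\hat a:a\in\mathcal A\}),\qquad C^-=\{y\in B:\langle y,a\rangle\le\cos\beta\text{ for all }a\in\mathcal A\}.$$

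The face of $C^+$ with unit normal $v$ is $\{\hat a\}$ if $\angle(v,a)<\beta$ for some $a$. It is $[v,\hat a]$ if $v\in\Gamma_a$, and $\{v\}$ in all other cases. For $u\in\Gamma_a$, write $\bar u=(u+\hat a)/2$.

**Theorem 3.6.** *For $n\ge2$, $0<\varepsilon\le\varepsilon_0(n)$ and $\varepsilon<r<\infty$,*

$$\sup_{C\in\mathcal K^n}M(C;\varepsilon,r)\asymp\varepsilon^{-(n-1)/2}+\frac{r^{n/2}}{1+r}\,\varepsilon^{-(n-1)}.$$

*In particular, for $\rho\ge2$, the worst-case number of inequalities needed for $d_\rho(C,D)\le\varepsilon$ has order $\rho^{(n-2)/2}\varepsilon^{-(n-1)}$.*

*Proof.* Theorem 3.4 gives the upper bound, and Proposition 3.5 gives the first term of the lower bound. The last assertion follows from the first by (2.1). It remains to obtain the second term. Recall that $\delta=4\varepsilon/r$.

*We first treat $r\ge1$.* Take $\beta=20\varepsilon$, so that $\delta\le\beta$. It suffices to prove the bound for $C^+$, because $C^+/2\in\mathcal K^n$ and $M(C^+/2;\varepsilon/2,r/2)=M(C^+;\varepsilon,r)$.

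Let $D$ be a polyhedron with $\Delta_r(C^+,D)\le\varepsilon$, and let $u\in\Gamma_a$. Lemma 2.5 applied to $(\bar u,u)$ gives a normal pair $(q,v)$ of $D$. We have $\|\bar u\|\ge1$ and $0.4\beta\le\angle(\bar u,a)\le0.5\beta$. Thus every point within $2\varepsilon$ of $\bar u$ makes an angle between $0.2\beta$ and $0.7\beta$ with $a$. By the description of the faces, every unit normal of $C^+$ at such a point belongs to $\Gamma_a$.

By Lemma 2.5 again, every unit normal $\nu$ of $D$ at $q$ lies within $\delta$ of $\Gamma_a$. Since $\langle\nu,a\rangle=1-\|\nu-a\|^2/2$, it satisfies

$$|\langle\nu,a\rangle-\cos\beta|\le2\beta\delta.$$

Let $\nu$ be the unit normal of an inequality active at $q$. Applying the last estimate to $v$, $\nu$ and their normalized sum gives

$$\cos\beta+2\beta\delta\ge\frac{\langle v+\nu,a\rangle}{\|v+\nu\|}\ge(\cos\beta-2\beta\delta)\Big(1+\frac{\|v-\nu\|^2}8\Big).$$

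Hence $\|v-\nu\|\le8\sqrt{\beta\delta}$ and $\|u-\nu\|\le9\sqrt{\beta\delta}$. The balls of radius $9\sqrt{\beta\delta}$ around the normals of the inequalities therefore cover $\Gamma$. By (3.10), their number is $\gtrsim r^{(n-2)/2}\varepsilon^{1-n}$.

*We next treat $r<1$.* Take $\beta=10\delta$. If $\beta>1/100$, then $r\lesssim\varepsilon$ and the first term of (1.5) dominates. So assume $\beta\le1/100$, and let $D$ be a polyhedron with $\Delta_r(C^-,D)\le\varepsilon$.

For $p\in\Gamma_a$, apply Lemma 2.5 to the normal pair $(p,p)$. The resulting pair $(q,v)$ satisfies $\|v-a\|>\delta$. Now $v$ is a nonnegative combination of the normals active at $q$, and the unit vectors within $\delta$ of $a$ generate a convex cone. Hence some active inequality has a unit normal $\nu$ with

$$\|\nu-a\|>\delta. \tag{3.11}$$

Assign this inequality to $p$.

Lemma 2.5 applied to $(q,\nu)$ gives a normal pair $(p_1,u_1)$ of $C^-$. Since $(\cos\beta)B\subset C^-\subset B$, we have $\|u_1-p_1\|\le\beta$. It follows that $\|\nu-a\|\le\delta+2\beta+2\varepsilon\le3\beta$. Thus two points $p,p'$ with the same assigned inequality belong to the same $\Gamma_a$.

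Let $q,q'$ be their corresponding points of $D$. Apply Lemma 2.5 to $((q+q')/2,\nu)$. We obtain a normal pair $(p_2,u_2)$ of $C^-$ with $\|p_2-(p+p')/2\|\le2\varepsilon$, and $u_2\ne a$ by (3.11). Since $\|p_2-a\|\le2\beta$, no linear constraint of $C^-$ other than that of $a$ is active at $p_2$. Hence $\|p_2\|=1$, and the distance from $p_2$ to the axis $\mathbb Ra$ is at least $\sin\beta$. Comparing with the distance from $(p+p')/2$ to that axis, we get

$$\sqrt{\sin^2\beta-\|p-p'\|^2/4}\ge\sin\beta-2\varepsilon.$$

Thus $\|p-p'\|\le4\sqrt{\beta\varepsilon}$. By (3.10), the number of inequalities is $\gtrsim\beta^{-1}(\beta\varepsilon)^{1-n/2}\asymp r^{n/2}\varepsilon^{1-n}$. □

**Remark 1.** For $\varepsilon<r\le\varepsilon^{1-1/n}$, the first term dominates. In this range, approximating the projection has the same worst-case order as approximating the set in the Hausdorff distance. For $r\ge1$, the worst set requires a factor of order $r^{(n-2)/2}$ more inequalities than the ball.

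## 4. The Entropy in the ρ-Distance and the Application to the SFP

Let $\mathcal N(\varepsilon,\rho)$ be the least size of a family of nonempty closed convex sets such that every $C\in\mathcal K^n$ is within $\rho$-distance $\varepsilon$ of some member. Up to rounding, $\log_2\mathcal N$ is the number of bits needed to specify a projection operator to this accuracy.

**Theorem 4.1.** *For $n\ge3$, $\rho\ge2$ and $0<\varepsilon\le\varepsilon_0(n)$,*

$$\log\mathcal N(\varepsilon,\rho)\asymp\rho^{(n-2)/2}\varepsilon^{-(n-1)}.$$

*Proof.* Use (3.8) with $r=\rho+1$. Say that $C,C'\in\mathcal K^n$ *agree at level $j$* if

$$|f_C-f_{C'}|\le\eta_j/200\quad\text{on }F_j(C)\cup F_j(C').$$

*We first prove that agreement at all levels implies $d_\rho(C,C')\le\varepsilon$.* Otherwise, there is $x\in\rho B$ whose projections $p=P_Cx$ and $q=P_{C'}x$ satisfy $\|p-q\|>\varepsilon$. By (2.2) and symmetry, we may assume $\langle x-p,q-p\rangle\ge\varepsilon^2/2$. Take $j$, $y=q_\tau$ and $z=q_{\tau/2}$ from Lemma 3.2. Since $y\in[z,q]$ and $f_{C'}(q)\le0$,

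$$f_C(y)\le\max\{f_{C'}(z),0\}+\frac{\eta_j}{200}\le\frac{f_C(y)}2+\frac{\eta_j}{100}.$$

This contradicts $f_C(y)>\eta_j/32$.

*We next divide $\mathcal K^n$ into classes whose members agree at all levels.* Choose $j_0$ with $\varepsilon^2/2<\eta_{j_0}\le\varepsilon^2$. Lemma 2.4 gives $\exp O(\varepsilon^{1-n})$ classes whose members agree at all levels $j\ge j_0$. We refine them by descending induction. Let $0\le j<j_0$, let $\mathcal C$ be a class whose members agree at all levels above $j$, and fix $K\in\mathcal C$.

Let $C\in\mathcal C$ and $y\in F_j(C)$, with associated vector $\xi$. Convexity gives $-3\eta_j\le f_C\le\eta_j$ on $[y-\xi,y+\xi]$. Since $L_{j+4}=L_j/2$, the points $y$ and $y\pm\xi/2$ belong to $F_{j+4}(C)$. Agreement at level $j+4$ gives $|f_K|\le\eta_{j+4}$ at these three points. Hence

$$F_j(C)\subset F_{j+4}(K)\qquad(C\in\mathcal C). \tag{4.1}$$

By Lemma 3.1, cover $F_{j+4}(K)$ with $N_j\lesssim\eta_j^{1-n/2}/L_j$ ellipsoids $y_i+E_i$. Let $\xi_i$ be the vector associated with $y_i$. For $\chi\in2E_i$, the point $y_i+\chi\pm\xi_i/2$ is the midpoint of $y_i\pm\xi_i$ and $y_i+2\chi$. By (3.1) and convexity, $y_i+2E_i\subset F_{j+8}(K)$. Agreement at level $j+8$ now gives

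$$|f_C|\le2\eta_{j+8}=512\eta_j\quad\text{on }y_i+2E_i\qquad(C\in\mathcal C).$$

Convex functions bounded by $512$ on $2B$ are uniformly Lipschitz on $B$. They can therefore be divided into $O(1)$ groups of uniform diameter at most $1/200$ on $B$. Apply this to $f_C/\eta_j$ on each ellipsoid, after an affine change of variables. This divides $\mathcal C$ into $\exp O(N_j)$ subclasses, whose members agree at level $j$ by (4.1).

After level $0$, choose one member of each class. By (3.9),

$$\log\mathcal N(\varepsilon,\rho)\lesssim\varepsilon^{1-n}+\sum_j\eta_j^{1-n/2}/L_j\lesssim\rho^{(n-2)/2}\varepsilon^{1-n}.$$

*Finally, we prove the lower bound.* Take $C^+$ with $\beta=20\varepsilon$, and put $h=h_{C^+}$, $\ell=\frac12\tan\beta$ and $\zeta=\ell^2/\rho$. Let $U$ be a maximal $5\sqrt\zeta$-separated subset of $\Gamma$. By (3.10), $|U|\gtrsim\rho^{(n-2)/2}\varepsilon^{1-n}$. For $u\in U$ and $W\subset U$, define

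$$z_u=\bar u+\zeta u,\qquad C_W=\operatorname{conv}(C^+\cup\{z_u:u\in W\}).$$

Say that a nonzero vector $v$ *sees* $z_u$ if $\langle z_u,v\rangle\ge h(v)$. For unit $v$, this implies $h(v)\le\frac12\langle u,v\rangle+\frac12h(v)+\zeta$. Since $h(v)\ge1$, we get $\|u-v\|\le2\sqrt\zeta$. So each vector sees at most one of the points $z_u$.

Let $u\in U\cap\Gamma_a$. The vector $\xi=\hat a-\bar u$ is orthogonal to $u$ and has length $\ell$. Put

$$v=\rho u+\xi,\qquad x_u=z_u+v=\hat a+(\rho+\zeta)u.$$

Since $v/\rho\in[u,\hat a]$, we have $h(v)=\langle\hat a,v\rangle$. Also, $\langle z_u-\hat a,v\rangle=\zeta\rho-\ell^2=0$. Thus $v$ sees $z_u$, and so does $u$. Neither sees any other added point. It follows that

$$P_{C_W}x_u=\begin{cases}z_u,&u\in W,\\ \hat a,&u\notin W.\end{cases}$$

Here $\|z_u-\hat a\|\ge\ell\ge10\varepsilon$ and $\|x_u\|\le2\rho$. The $2^{|U|}$ sets $C_W/2\in\mathcal K^n$ therefore have mutual $\rho$-distances at least $5\varepsilon$. Hence $\mathcal N(\varepsilon,\rho)\ge2^{|U|}$. □

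We close by returning to the hypothesis used for algorithm (1.2).

**Corollary 4.2.** *Let $n,m\ge2$, let $\alpha_k\in(0,1)$, and let $M_k,M_k'$ be positive integers tending to infinity. The following are equivalent.*

1. *All nonempty compact convex sets $C\subset\mathbb R^n$ and $Q\subset\mathbb R^m$ have polyhedral supersets $C_k,Q_k$, with at most $M_k,M_k'$ inequalities, that converge to them in the Mosco sense and satisfy (1.3).*
2. $\sum_k\alpha_k\big(M_k^{-1/(n-1)}+(M_k')^{-1/(m-1)}\big)<\infty$.

*Proof.* Assume (2). For large $k$, Dudley's theorem, or part (a) of Construction 3.3 after scaling, gives supersets with Hausdorff errors at most constant multiples of $M_k^{-2/(n-1)}$ and $(M_k')^{-2/(m-1)}$. For the remaining $k$, use one supporting halfspace. Hausdorff convergence implies Mosco convergence, and (1.4) gives (1.3).

Assume (1), and take $C,Q$ to be unit balls. Proposition 3.5 gives $d_2(B,C_k)=\Delta_1(B,C_k)\gtrsim M_k^{-1/(n-1)}$, and likewise for $Q_k$. Thus (1.3) implies (2). □

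**Remark 2.** If $\alpha_k$ is bounded away from zero, polyhedra with $O(k^{n-1})$ inequalities cannot satisfy (1.3) even when $C$ is a ball. This is a restriction on that hypothesis, and it does not assert that the algorithm diverges when the hypothesis fails.
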